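# Sample-Size Exponents for Topology Inference from Generic Spectral Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph without self-loops is generically determined, up to scale, by its eigenvectors. We ask how many stationary Gaussian signals are needed to exploit this fact. We consider real, possibly negative, edge weights and a power spectrum of bounded dynamic range whose values are attached to the eigenvectors in random order. For the $N$-node graph determined by $N-2$ uniformly random eigenvectors, we prove a local minimax lower bound of $N^{3-o(1)}$ signals, whatever the spectral values. Below this size, the data cannot distinguish the graph from a nearly orthogonal one that is also determined by its eigenvectors. For i.i.d. spectral values the bound rises to $N^{4-o(1)}$ and holds for every graph with simple eigenvalues. On the random graph, a spectral-template estimator attains exponent 3 for evenly spaced values and exponent 4 for i.i.d. values with a bounded density. The main ingredient is that the $j$th smallest singular value of the entrywise square of a Haar orthogonal matrix is $jN^{-3/2+o(1)}$ for all $j<N$, with high probability.

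## I. Introduction

The covariance of white noise passed through a graph filter has the eigenvectors of the graph. Segarra, Marques, Mateos and Ribeiro [1] turned this observation into a two-step method that needs no model of the filter. One estimates the eigenvectors $V$, called spectral templates, and then chooses eigenvalues that produce an admissible graph. The absence of self-loops imposes the square system $(V\circ V)\lambda=0$ on the eigenvalues. If its rank is $N-1$, the graph is determined without appeal to sparsity [1, Prop. 1]. Recovery is also robust to errors in the templates, with a constant that depends on the instance [1, Prop. 2].

De Castro, Espinasse and Rochet [2] showed that this identifiability is generic, and bounded the support-recovery error in terms of an instance-dependent separation constant. Navarro et al. [3] gave finite-sample bounds under conditions on data-dependent matrices. Liu, Zhu and So [4] gave convergence rates in the number of signals for a log-barrier formulation. These results leave open how the number of signals must grow with $N$ for generic templates. The matrix $V\circ V$ also appears in work on quantum walks [5] and orthostochastic ensembles [6]. We know of no earlier determination of the order of its smallest singular values.

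Section II defines the model and the critical sample size. Section III locates the singular values of the template system up to factors $N^{o(1)}$. Section IV constructs indistinguishable graphs and proves the cubic and quartic lower bounds. Section V shows that both exponents are attained by the two-step method. Thus, on generic templates and for the two filter families in the abstract, no estimator meant for all identifiable graphs improves on that method by a power of $N$. Weights may have either sign, as in [1, Prop. 2]. The results do not limit methods that assume sparse or integer weights, or a monotone filter.

*Notation.* The symbol $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean or operator norm, and $Q=I-\mathbf 1\mathbf 1^T/N$. The Frobenius angle between the lines spanned by two matrices is $\angle(\cdot,\cdot)$. An event holds *whp* if its probability is at least $1-N^{-c}$ for large $N$. Here and elsewhere, $c>0$ may depend on fixed parameters and change between occurrences. We write $X\prec Y$ if $X\le N^\varepsilon Y$ whp for every fixed $\varepsilon>0$.

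## II. Problem Statement

A *graph* is a nonzero real symmetric matrix $A$ with zero diagonal. Write $A=V\operatorname{diag}(\lambda)V^T$ and $W=V\circ V$, so that $W\lambda=0$. We call $A$ *identifiable* if its eigenvalues are simple and $\operatorname{rank}W=N-1$. Identifiable graphs are dense among all graphs [2, Props. 3 and 4].

We observe $P$ independent signals with law $\mathcal N(0,C)$, where
$$C=V\operatorname{diag}(p)V^T,\qquad 1\le p_k\le\kappa,$$
and $\kappa>1$ is fixed. If $A$ has simple eigenvalues, then $C^{1/2}$ is a polynomial in $A$, so this is the diffusion model of [1].

Fix $\varphi\in(0,\pi/2)$. A *rival* of $(A,C)$ is a pair $(S,C')$ in which $S$ is an identifiable graph with $\angle(S,A)\ge\varphi$, and $C'$ is a covariance that commutes with $S$ and has the eigenvalues of $C$. The *critical sample size* is
$$P^*=\sup_{\text{rivals}}\|C-C'\|_F^{-2}.$$

**Problem 1.** Determine the growth of $P^*$ for generic templates.

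**Problem 2.** Decide whether the two-step method succeeds at that sample size.

**Remark 1 (Meaning of $P^*$).** The two Kullback–Leibler divergences between the signal laws sum to
$$\tfrac12\operatorname{tr}\big[(C-C')C'^{-1}(C-C')C^{-1}\big]\le\tfrac12\|C-C'\|_F^2.$$
If $P=o(P^*)$, Pinsker's inequality gives a rival whose data law is $o(1)$ away in total variation. Every estimator then errs by an angle of at least $\varphi/2$, with probability at least $1/2-o(1)$, on one of the two graphs. This is a local minimax bound, rather than a bound on the Bayes risk. Conversely, averaging $x^T(C-C')x$ over $O(P^*)$ signals distinguishes $(A,C)$ from any given rival, by Chebyshev's inequality.

### A. Generic templates

A generic orthonormal basis is the eigenbasis of no graph, but all except two of its vectors can be prescribed. Let $U=[u_1,\dots,u_N]$ be Haar orthogonal and put $M=U\circ U$.

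**Proposition 1.** Almost surely there is a unique graph $A$, up to scale, having $u_3,\dots,u_N$ as eigenvectors. It is identifiable, and its eigenbasis can be ordered so that $\operatorname{rank}(W-M)\le1$.

*Proof.* The symmetric matrices with these eigenvectors form a space of dimension $N+1$. If $M$ is invertible, the zero-diagonal ones are the multiples of
$$A(U)=U\operatorname{diag}\big(2M^{-1}(u_1\circ u_2)\big)U^T-u_1u_2^T-u_2u_1^T.$$
An eigenbasis $V$ is obtained by rotating $u_1,u_2$ in their plane. This preserves the sum of the first two columns of $M$. Hence $\operatorname{rank}(W-M)\le1$ and $\operatorname{rank}W=N-1$.

It remains to show that $\det M$ and the discriminant of $A(U)$ are almost surely nonzero. Both are rational functions, column signs are irrelevant, and $SO(N)$ is connected, so one example suffices.

Take any identifiable graph, with eigenvectors $v_k$, and let $y\ne0$ satisfy $y^TW=0$. Rotating $v_k,v_l$ changes $\det W$ at a rate that is a nonzero multiple of $(\lambda_k-\lambda_l)v_k^T\operatorname{diag}(y)v_l$. If all these rates vanished, then $V^T\operatorname{diag}(y)V=0$, which is impossible. A small rotation of a suitable pair gives the example. ∎

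We call $A(U)$ the *generic graph*, and normalize it so that $\|\lambda\|=1$.

### B. Filters

A power spectrum is *randomly ordered* if a fixed list of $N$ values in $[1,\kappa]$ is assigned to the eigenvectors by a uniform permutation independent of $A$. The spectral values then say nothing about the eigenvalues. Independent and identically distributed values are a mixture of such spectra. They are the "general filter" used in the comparisons of [1].

## III. Conditioning of Generic Templates

Let $\sigma_1\le\dots\le\sigma_N=1$ be the singular values of the doubly stochastic matrix $M$. Singular vectors with $\sigma_j<1$ are orthogonal to $\mathbf 1$. For $\eta>0$ define
$$n(\eta)=\#\{j:\sigma_j\le\eta\},\quad \Theta=(MM^T+\eta^2I)^{-1},\quad \Pi=\eta^2\Theta,\quad h(\eta)=\operatorname{tr}\Pi .$$

The arguments below use the separation of sparse and spread vectors from [7], local rotations in the spirit of [8], and a polar-decomposition comparison of the kind used in [9]. We cite two standard facts.

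- **(F1)** If $F$ is $\ell$-Lipschitz on $SO(N)$ in Frobenius norm, then $\Pr(F>\mathbb EF+t)\le e^{-cNt^2/\ell^2}$ [10, Ch. 5]. This also applies on $O(N)$ when $F$ ignores column signs.
- **(F2)** An $N\times N$ matrix with i.i.d. centered entries of bounded fourth moment has expected norm $O(\sqrt N)$ [11].

### A. Spread of entries and singular vectors

Since $U^T$ is also Haar, both lemmas in this subsection hold for $U^T$ as well.

**Lemma 1.** Fix $0<\varepsilon<\delta<1$ and let $\nu=(\log N)^2/N$. The following hold whp.

a) $\max U_{ik}^2\le\nu/2$ and $\|MQ\|\le N^{-1/2+\varepsilon}$.

b) For every $\mu\perp\mathbf 1$, any set of at most $N^{2-\delta}$ entries of $U\operatorname{diag}(\mu)U^T$ carries at most a quarter of its squared Frobenius norm.

c) Let $y\perp\mathbf 1$ be any unit vector with $\|M^Ty\|\le N^{-1/2-\delta}$. For every real $t$, at least $N^{1-\varepsilon}$ indices $j$ satisfy $|y_j-t|\ge N^{-1/2-\varepsilon}$.

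*Proof.* a) The entry bound follows from the Gaussian tail of a coordinate on the sphere.

Let $G$ have independent $\mathcal N(0,1/N)$ entries. Write $G=UT$, where $T=(G^TG)^{1/2}$ is independent of $U$ and invariant in law under orthogonal conjugation. For traceless symmetric $\Lambda$, invariance gives $\mathbb E[T\Lambda T]=a_N\Lambda$, with
$$a_N=\mathbb E[T_{11}T_{22}+T_{12}^2]\ge\frac{\mathbb E(\operatorname{tr}T)^2-N}{N(N-1)}\ge c.$$
Therefore
$$\mathbb E[G\Lambda G^T\mid U]=a_NU\Lambda U^T.\tag{1}$$
Taking diagonals gives $a_NMQ=\mathbb E[(G\circ G)Q\mid U]$. Jensen's inequality and (F2) yield $\mathbb E\|MQ\|=O(N^{-1/2})$. Apply Markov's inequality.

b) Let $\|X\|_{(\delta)}$ be the largest Euclidean norm of at most $N^{2-\delta}$ entries of $X$. This norm is bounded by both $\|X\|_F$ and $N^{1-\delta/2}\max|X_{ij}|$.

Take $\|\mu\|=1$. The coordinates of $\mu$ exceeding $N^{-\delta/4}$ in modulus have $\ell_1$ norm at most $N^{\delta/4}$. By a), they contribute at most $\nu N^{1-\delta/4}=o(1)$ to $\|U\operatorname{diag}(\mu)U^T\|_{(\delta)}$. Removing the mean of the remaining vector costs at most $N^{\delta/4-1/2}$. What is left belongs to
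$$\mathcal B=\{\mu'\perp\mathbf 1:\ \|\mu'\|\le1,\ \|\mu'\|_\infty\le2N^{-\delta/4}\}.$$

Fix $\mu'\in\mathcal B$. The entries of $G\operatorname{diag}(\mu')G^T$ are centered and subexponential at scale $1/N$. By (1), the function $\|U\operatorname{diag}(\mu')U^T\|_{(\delta)}$ has mean $O(N^{-\delta/2}\log N)$. It is $4N^{-\delta/4}$-Lipschitz, so by (F1) it exceeds $1/4$ with probability at most $\exp(-cN^{1+\delta/2})$. A $1/8$-net of $\mathcal B$ needs at most $17^N$ points. The norm is therefore at most $3/8+o(1)<1/2$ for all unit $\mu\perp\mathbf 1$.

c) We first show that whp every unit $z$ with at most $N^{1-\varepsilon}$ nonzero coordinates satisfies
$$\|M^TQz\|\ge N^{-1/2-\varepsilon/2}.\tag{2}$$
The vector $M^TQz$ is the diagonal of $H=U^T\operatorname{diag}(Qz)U$, and $\|H\|_F\ge1/2$. By b) for $U^T$, more than $N^{2-\varepsilon/2}$ entries of $H$ have modulus at least $1/(4N)$. Split the unordered index pairs into $N$ fixed matchings. One matching contains at least $N^{1-\varepsilon/2}/4$ such entries.

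Fix $z$ and a matching, and rotate each matched pair of columns of $U$ independently and uniformly. This preserves the law of $U$. The vectors $(H_{kk}-H_{ll},2H_{kl})$ keep their lengths and receive independent uniform directions. Suppose at least $N^{1-\varepsilon/2}/4$ of them have length at least $1/(2N)$. Each of these has $|H_{kk}-H_{ll}|\ge1/(4N)$ with probability at least $2/3$. Thus $\|M^TQz\|^2\ge cN^{-1-\varepsilon/2}$, except with probability $\exp(-cN^{1-\varepsilon/2})$.

The sparse unit vectors have a $1/N$-net of size $\exp(O(N^{1-\varepsilon}\log N))$. A union bound over this net and the matchings proves (2).

If the conclusion of c) fails, then $y=Qz+Qe$, where $z$ is sparse, $\|e\|\le N^{-\varepsilon}$ and $\|z\|\ge1/2$. By (2), and a) with exponent $\varepsilon/4$,
$$\|M^Ty\|\ge\tfrac12N^{-1/2-\varepsilon/2}-N^{-1/2-3\varepsilon/4}>N^{-1/2-\delta},$$
a contradiction. ∎

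Part c) concerns only a small fraction of the index pairs. A rotation argument extends it, on average over singular vectors, to almost all pairs.

**Lemma 2.** Fix $\varepsilon,\delta\in(0,1)$. For each $\eta\le N^{-1/2-\delta}$, whp all but $N^{2-c}$ ordered pairs $(i,j)$ satisfy
$$r_{ij}:=\|\Pi(e_i-e_j)\|^2\ge N^{-1-\varepsilon}n(\eta).$$
The constants are uniform in $\eta$.

*Proof.* Rotate rows 2 and 3 of $U$ by a uniform angle $\theta$. Only two rows and columns of $MM^T+\eta^2I$ change, so its minors are trigonometric polynomials of degree at most 8. Let $D$ be its determinant. Cramer's rule gives $r_{12}=f(\theta)/D(\theta)^2$, where $f>0$ has degree at most 16. Adding $\pi/2$ to $\theta$ swaps rows 2 and 3 of $M$, so $r_{13}=f(\theta+\pi/2)/D(\theta)^2$.

Up to a constant, $f$ is a product of at most 32 factors $|e^{\mathrm i\theta}-z_a|$. Each is smaller than $t$ times its maximum with probability $O(t)$. Hence $\Pr(r_{12}<tr_{13})=O(t^{1/32})$. Applying this twice gives $\Pr(r_{12}<tr_{34})=O(t^{1/64})$. By exchangeability and Markov's inequality, there is $c_0>0$ such that whp at most $N^{4-c_0}$ quadruples satisfy
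$$r_{ij}<N^{-\varepsilon/2}r_{i'j'}.\tag{3}$$

Choose $\varepsilon'<\min(c_0/2,\varepsilon/7,\delta)$, and assume $n=n(\eta)>0$. Apply Lemma 1c), with $t=y_i$, to each of the $n$ bottom left singular vectors. Each vector separates at least $N^{2-\varepsilon'}$ ordered pairs by $N^{-1/2-\varepsilon'}$ or more. By double counting, at least $N^{2-\varepsilon'}/2$ pairs are separated by at least $nN^{-\varepsilon'}/2$ of the vectors.

The corresponding eigenvalues of $\Pi$ are at least $1/2$, so these pairs have $r_{i'j'}\ge nN^{-1-3\varepsilon'}/8$. A pair violating the lemma satisfies (3) with every one of them. There are thus at most $2N^{2-c_0+\varepsilon'}$ violating pairs. ∎

### B. The singular values

**Theorem 1.** For every $\varepsilon>0$, whp
$$jN^{-3/2-\varepsilon}\le\sigma_j\le jN^{-3/2+\varepsilon}\qquad\text{for all }1\le j\le N-1.$$

*Proof.* We express the resolvent $\Theta$ through conditional variances. Let $g,\xi$ be independent standard Gaussian vectors, and set
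$$X=U\operatorname{diag}(g)U^T,\qquad Z_i=X_{ii}+\eta\xi_i.$$
All variances are taken with $U$ fixed. Then $\operatorname{Cov}Z=\Theta^{-1}$, and $\operatorname{Cov}(g\mid Z)=\eta^2(M^TM+\eta^2I)^{-1}$ has trace $h=h(\eta)$.

For $i\ne j$, let $\mathcal F$ consist of $Z_i+Z_j$ and all $Z_l$ with $l\ne i,j$. Put
$$\alpha=\operatorname{Var}(X_{ii}-X_{jj}\mid\mathcal F),\qquad\beta=\operatorname{Var}(2X_{ij}\mid\mathcal F).$$
The Schur complement formula gives
$$\alpha+2\eta^2=\operatorname{Var}(Z_i-Z_j\mid\mathcal F)=\frac4{(e_i-e_j)^T\Theta(e_i-e_j)}.\tag{4}$$
Rotating rows $i,j$ of $U$ by $\theta$ preserves $\mathcal F$ and rotates $(X_{ii}-X_{jj},2X_{ij})$ by $2\theta$. So $\alpha,\beta$ are the diagonal entries of a uniformly rotated positive semidefinite $2\times2$ matrix. Consequently
$$\Pr(\alpha<t\beta)=\Pr(\beta<t\alpha)\le\sqrt t.\tag{5}$$

*Lower bound on $\sigma_j$.* Let $\eta\le N^{-1/2-\varepsilon}$ and suppose $n=n(\eta)>0$. By (5) and Lemma 2, whp all but $N^{2-c}$ pairs satisfy both $\beta\le N^\varepsilon\alpha$ and $r_{ij}\ge N^{-1-\varepsilon}n$. For these pairs, (4) and $\Pi^2\preceq\Pi$ imply
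$$\operatorname{Var}(X_{ij}\mid Z)\le\frac\beta4\le\frac{N^\varepsilon\eta^2}{r_{ij}}\le\frac{N^{1+2\varepsilon}\eta^2}{n}.$$

On the other hand, $\operatorname{Cov}(g\mid Z)$ dominates half the projector onto the bottom $n$ right singular vectors. By Lemma 1b), the variances at the retained pairs sum to at least $3n/8$. Hence
$$n(\eta)\le2N^{3/2+\varepsilon}\eta.$$
This is trivial for larger $\eta$. Apply it on a dyadic grid starting at $N^{-2}$, where it gives $n=0$. As $\varepsilon$ is arbitrary, the lower bound follows for every $j$.

*Upper bound on $\sigma_j$.* Let $\eta\le N^{-1/2}$, and let $Z_{-i}$ omit $Z_i$. Omitting one observation raises the trace of the conditional covariance of $g$ by at most 1. Therefore
$$\sum_j\operatorname{Var}(X_{ij}\mid Z_{-i})=\sum_kU_{ik}^2\operatorname{Var}(g_k\mid Z_{-i})\le\nu(h+1).$$
Set $\tau^2=N^{\varepsilon-1}\nu(h+1)+\eta^2$. All but $2N^{2-\varepsilon}$ ordered pairs satisfy
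$$\operatorname{Var}(X_{ij}\mid Z_{-i})\le\tau^2,\qquad\operatorname{Var}(X_{ij}\mid Z_{-j})\le\tau^2.\tag{6}$$

Call $i$ *heavy* if $1/\Theta_{ii}\ge N^\varepsilon\tau^2$. Suppose $i\ne j$ are heavy and satisfy (6). Write $\mathbb E[X_{ij}\mid Z]=\sum_lw_lZ_l$. Since
$$\operatorname{Var}(X_{ij}\mid Z_{-i})=\operatorname{Var}(X_{ij}\mid Z)+w_i^2/\Theta_{ii},$$
we have $w_i^2,w_j^2\le N^{-\varepsilon}$. Also, (4) gives $\alpha+2\eta^2\ge N^\varepsilon\tau^2$, and so $\alpha\ge2\eta^2$. It follows that
$$\beta=4\operatorname{Var}(X_{ij}\mid Z)+(w_i-w_j)^2(\alpha+2\eta^2)\le16N^{-\varepsilon}\alpha.$$

By (5), whp this occurs for $o(N^2)$ pairs, so fewer than half the indices are heavy. Thus $h=\eta^2\sum_i\Theta_{ii}\ge\eta^2N^{1-\varepsilon}/(2\tau^2)$. Substituting $\tau$ and renaming $\varepsilon$, we obtain whp
$$h(\eta)+1\ge N^{3/2-\varepsilon}\eta.\tag{7}$$

Put $\eta'=N^{3\varepsilon}\eta$. The lower bound already proved gives
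$$h(\eta)\le n(\eta')+\eta^2\sum_{j\ge1}\min\{\eta'^{-2},N^{3+2\varepsilon}j^{-2}\}\le n(\eta')+2N^{3/2-2\varepsilon}\eta.$$
Take $\eta=4jN^{-3/2+\varepsilon}$ for dyadic $j\le N^{1-\varepsilon}/4$. Then (7) gives $n(\eta')\ge j$, that is, $\sigma_j\le4jN^{-3/2+4\varepsilon}$. Monotonicity covers the intermediate indices, and Lemma 1a) covers the larger $j<N$. Rename $\varepsilon$ once more. ∎

Let $0=s_1<s_2\le\dots\le s_N$ be the singular values of $W$ for the generic graph. Rank-one interlacing gives
$$s_2\prec N^{-3/2},\qquad\sum_{j\ge2}s_j^{-1}\prec N^{3/2}.\tag{8}$$
So the rank condition of [1] holds, with a margin of only $N^{-3/2+o(1)}$. Lemma 1a) also gives $\max V_{ik}^2\le\nu$ whp.

## IV. Lower Bounds on the Number of Signals

### A. Arbitrary spectral values

A small singular value gives a matrix with the right templates and an almost zero diagonal. We remove that diagonal by rotating only eigenvectors with nearly equal power, which barely changes the covariance.

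We need the following consequence of the matrix Freedman inequality [12].

- **(F3)** Let $F_l$ be adapted $N\times N$ matrices with $0\preceq F_l\preceq\nu I$ and $\bar F=\sum_l\mathbb E[F_l\mid\text{past}]\preceq bI$. Then $\Pr(\|\sum_lF_l-\bar F\|\ge t)\le2N\exp(-t^2/(2\nu(b+t)))$.

**Theorem 2.** Let $A$ be the generic graph, with any randomly ordered power spectrum in $[1,\kappa]$. For every $\varepsilon>0$ and $\varphi\in(0,\pi/2)$, whp $P^*\ge N^{3-\varepsilon}$.

*Proof.* Fix $0<\delta<1/20$.

*Step 1: eigenvalues of the rival.* Let $\eta=N^{-3/2+\delta}$, $n=n(\eta)$ and $\Pi'=\eta^2(M^TM+\eta^2I)^{-1}$. With $\varepsilon'=\delta/10$, Theorem 1 gives $n\ge N^{\delta-\varepsilon'}/2$ and $h(\eta)\le2N^{\delta+\varepsilon'}$.

Let $\zeta$ be standard Gaussian in the orthogonal complement of $\mathbf 1$, $\Pi'(e_1-e_2)$ and $\Pi'\lambda$. Put $\mu=\Pi'\zeta/\sqrt n$. Then $\mu\perp\mathbf 1$, $\mu\perp\lambda$ and $\mu_1=\mu_2$. The last equality gives $W\mu=M\mu$. Moreover,
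$$\mathbb E_\zeta\|\mu\|^2\le h/n,\qquad\mathbb E_\zeta\|W\mu\|^2\le\eta^2h/n.$$

The three constraints on $\zeta$ reduce $\sum_{k,l}\operatorname{Var}(\mu_k-\mu_l)$ by at most $6N/n$. By Lemma 2 for $U^T$, these variances are therefore at least $N^{-1-\varepsilon'}/2$ for all but $N^{2-c}$ pairs. Gaussian anticoncentration and Markov's inequality provide a realization with
$$\|\mu\|^2<N^\delta,\qquad\|W\mu\|<N^{-3/2+2\delta},$$
and with $|\mu_k-\mu_l|>N^{-1/2-\delta}$ for all but $N^{2-c}$ pairs. Perturb it slightly within $\mathbf 1^\perp$ to make its coordinates distinct. The inequalities persist, and $|\mu^T\lambda|=o(\|\mu\|)$.

Call $k\ge3$ *moderate* if $|\mu_k|\le N^{-1/2+\delta}$. At most $N^{1-\delta}+2$ indices are not moderate. Let $\mathcal E$ be the set of moderate pairs $k<l$ with $|\mu_k-\mu_l|>N^{-1/2-\delta}$.

Put $w_{kl}=v_k\circ v_l$, which is orthogonal to $\mathbf 1$ for $k\ne l$. Since $y^Tw_{kl}=u_k^T\operatorname{diag}(y)u_l$ on $\mathcal E$, Lemma 1b) for $U^T$ gives
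$$\tfrac38Q\preceq\sum_{\mathcal E}w_{kl}w_{kl}^T\preceq I.\tag{9}$$
Nothing so far depends on the power spectrum.

*Step 2: pairs of nearly equal power.* Put $m=\lceil N^\delta\rceil$. Divide the sorted spectral values into consecutive groups of $m$, ignoring any remainder. Select the $m_0=\lfloor N/(2m)\rfloor$ groups of smallest range. Each has range at most $\kappa/m_0$.

Generate the random order as follows. Each eigenvector index independently draws at most one label, choosing each selected group with probability $q=m/(2N)$. Whp no label is drawn more than $m$ times. In that case, give the labelled indices random distinct positions in their groups, and fill the other positions at random. Otherwise use an independent uniform assignment. The procedure is invariant under permutations of the indices, so the order is uniform.

Any partial sum of $w_{kl}w_{kl}^T$ with $k$ fixed is at most $\operatorname{diag}(v_k)^2\preceq\nu I$, and likewise with $l$ fixed. Let $F^{(1)}$ be the part of (9) in which $k$ is labelled. An index is labelled with probability at least $1/8$, so (F3) gives $F^{(1)}\succeq Q/32$ whp.

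Let $\mathcal E'\subseteq\mathcal E$ consist of the pairs sharing a label. Reveal the labels in index order and group the sum over $\mathcal E'$ by $l$. The sum of the conditional means is $qF^{(1)}$. Applying (F3) with $b=q$ and $t=q/64$ gives whp
$$\sum_{\mathcal E'}w_{kl}w_{kl}^T\succeq\frac q{64}Q\succeq\frac1NQ.\tag{10}$$

*Step 3: cancelling the diagonal.* Put $\Lambda=\operatorname{diag}(\mu)$. For antisymmetric $\Omega$ supported on the pairs in $\mathcal E'$, write
$$\operatorname{diag}(Ve^\Omega\Lambda e^{-\Omega}V^T)=W\mu+\mathcal L\Omega+\rho(\Omega),\qquad \mathcal L\Omega=2\sum_{\mathcal E'}\Omega_{kl}(\mu_l-\mu_k)w_{kl}.$$
All three terms are orthogonal to $\mathbf 1$. By (10), $\mathcal L$ has a right inverse $\mathcal L^\dagger$ on $\mathbf 1^\perp$ of norm at most $N^{1+\delta}$.

The matrix $\Omega$ has diagonal blocks $\Omega_a$, each on at most $m$ moderate indices. On such a block, the second-order Taylor remainder of $e^\Omega\Lambda e^{-\Omega}$ has Frobenius norm at most $2N^{-1/2+\delta}\|\Omega_a\|_F^2$. Its entrywise $\ell_1$ norm is at most $m$ times as large. As $\|v_k\circ v_l\|\le\sqrt\nu$ for all $k,l$,
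$$\|\rho(\Omega)\|\le2m\sqrt\nu\,N^{-1/2+\delta}\|\Omega\|_F^2\le N^{-1+3\delta}\|\Omega\|_F^2.$$

Let $r=2N^{-1/2+3\delta}$. The continuous map $\Omega\mapsto-\mathcal L^\dagger(W\mu+\rho(\Omega))$ preserves the ball $\|\Omega\|_F\le r$, because $r/2+N^{4\delta}r^2\le r$. By Brouwer's theorem it has a fixed point $\Omega$. Define
$$S=Ve^\Omega\Lambda e^{-\Omega}V^T,\qquad C'=Ve^\Omega\operatorname{diag}(p)e^{-\Omega}V^T.$$

Then $S$ is a graph and commutes with $C'$. Since $\|S-V\Lambda V^T\|_F\le2r\|\mu\|$, its angle with $A$ is $\pi/2-o(1)$. Since $\Omega$ acts within the selected groups,
$$\|C'-C\|_F\le\|\Omega\operatorname{diag}(p)-\operatorname{diag}(p)\Omega\|_F\le\frac{\kappa r}{m_0}=O(N^{-3/2+4\delta}).$$

Finally, $S$ has simple eigenvalues, so its eigenvectors vary continuously. An arbitrarily small perturbation makes it identifiable and changes $C'$ arbitrarily little. Thus $P^*\ge cN^{3-8\delta}$. Choose $\delta<\varepsilon/8$. ∎

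### B. Independent spectral values

Independent values have much smaller gaps. A repeated eigenvalue enlarges the commutant [2, Remark 2], and a quantitative use of this observation gives a stronger bound for this filter family.

**Proposition 2.** Let $A$ be any graph with simple eigenvalues, and let the $p_k$ be i.i.d. in $[1,\kappa]$. For every $\varepsilon>0$ and $\varphi\in(0,\pi/2)$, whp $P^*\ge N^{4-\varepsilon}$.

*Proof.* Cut $[1,\kappa]$ into $\lceil N^{2-\varepsilon/3}\rceil$ cells of equal length $d$. The probability that independent draws occupy distinct cells is largest when the cells are equally likely. The birthday bound therefore gives, whp, a pair sharing a cell in each half of the indices.

Consider the symmetric matrices that are diagonal in the basis $V$ except at these two disjoint pairs. They form a space of dimension $N+2$. Its zero-diagonal subspace has dimension at least 2 and contains $A$, so it contains a graph $S\perp A$.

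For small $t\ne0$, the graph $S+tA$ has simple eigenvalues and makes an angle greater than $\varphi$ with $A$. Its eigenbasis differs from $V$ by rotations in the two planes. Applying those rotations to $C$ changes it by at most $2d$ in Frobenius norm. Perturb to an identifiable graph as before. ∎

## V. Matching Upper Bounds

Let $\hat V$ be the eigenbasis of the sample covariance $\hat C$. Let $\hat\lambda$ be a unit right singular vector for the least singular value of $\hat V\circ\hat V$. The estimate $\hat S$ is $\hat V\operatorname{diag}(\hat\lambda)\hat V^T$ with its diagonal deleted. This is the signed robust program of [1] at the smallest feasible Frobenius tolerance, with the scale fixed by $\|\hat\lambda\|=1$.

For distinct spectral values, put
$$\gamma_{kl}=(p_k-p_l)^{-2},\qquad\Gamma=\sum_{k<l}\gamma_{kl}.$$

**Theorem 3.** Let $A$ be the generic graph, with a randomly ordered spectrum of distinct values in $[1,\kappa]$. Fix $\varepsilon>0$ and $\varphi\in(0,\pi/2)$. Uniformly in the values:

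a) whp $P^*\le N^\varepsilon\Gamma$;

b) if $P\ge N^\varepsilon\Gamma$, then $\angle(\hat S,A)\prec\sqrt{\Gamma/P}$.

*Proof.* Relabel the columns of $V$ so that column $k$ receives the $k$th value of the fixed list. The $\gamma_{kl}$ are now fixed and the columns are randomly permuted.

*Step 1: a weighted perturbation bound.* Take a singular value decomposition $W=\sum_js_jy_jx_j^T$ with $x_1=\lambda$. Set $\tilde s_1=N^{-3/2}$ and $\tilde s_j=s_j$ for $j\ge2$, and define
$$L=\sum_j\tilde s_j^{-1/2}y_jy_j^T,\qquad K=\sum_j\tilde s_j^{-1/2}x_jx_j^T.$$
By (8), $\|L\|_F^2=\|K\|_F^2\prec N^{3/2}$. We claim that if $\|L\Delta K\|\le\varrho\le1/2$, then every unit least right singular vector $\mu$ of $W+\Delta$ satisfies
$$\operatorname{dist}(\mu,\mathbb R\lambda)\prec\varrho.\tag{11}$$

In the singular bases, $LWK=\operatorname{diag}(0,1,\dots,1)$. Hence there is $z=\lambda+z'$, with $z'\perp\lambda$ and $\|z'\|\le1$, such that $L(W+\Delta)Kz=ty_1$ and $|t|\le2\varrho$. Testing on $Kz$ shows that the least singular value of $W+\Delta$ is at most $2\varrho N^{-3/2}$.

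Now write $\mu=K(z_1\lambda+z'')$ with $z''\perp\lambda$. Then $|z_1|\le N^{-3/4}$ and
$$\|z''\|\le\varrho(|z_1|+\|z''\|)+2\varrho N^{-3/2}\|L\|.$$
Multiplying by $\|K\|$ proves (11).

*Step 2: a change of templates.* Replacing $V$ by $VR$, with $R$ orthogonal, changes $W$ by
$$\Delta=\sum_{k,l,j}\big(R_{lk}R_{jk}-\mathbb 1_{\{l=j=k\}}\big)(v_l\circ v_j)e_k^T.\tag{12}$$
Put $t_{klj}=\|L(v_l\circ v_j)\|\,\|Ke_k\|$. We have $\sum_k\|Ke_k\|^2\prec N^{3/2}$ and, for every $l$,
$$\sum_j\|L(v_l\circ v_j)\|^2\le\nu\|L\|_F^2\prec N^{1/2},$$
$$\|L(v_l\circ v_l)\|^2=e_l^T(W^TW)^{1/2}e_l\le\|We_l\|\le\sqrt\nu.$$
If $l=j$, use the last bound. If $l\ne j$, one of them differs from $k$, and we average over that column first. In both cases the mean over the random permutation satisfies
$$\max_{k,l,j}\mathbb E_{\rm perm}\,t_{klj}^2\prec1.\tag{13}$$

*Step 3: proof of a).* Suppose a graph $S$ commutes with $C'$, where $\|C'-C\|_F\le d:=N^{-\varepsilon/2}\Gamma^{-1/2}$. Then $d$ is less than half the least spectral gap. So $C'$ has simple eigenvalues $p_k'$ within $d$ of $p_k$, and an eigenbasis $VR$ with $R_{kk}\ge0$.

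With $E=V^T(C'-C)V$, we have $(p_k'-p_l)R_{lk}=(ER)_{lk}$. Hence $\sum_{l\ne k}R_{lk}^2/\gamma_{kl}\le4d^2$, and $\|R-I\|_F=O(d\sqrt\Gamma)$.

Apply the triangle and Cauchy–Schwarz inequalities to (12), using $1-R_{kk}^2=\sum_{l\ne k}R_{lk}^2$. Up to a constant, $\|L\Delta K\|$ is at most
$$d\Big(\sum_{l\ne k}\gamma_{kl}t_{kkl}^2\Big)^{1/2}+d^2\Big(\sum_k\sum_{l,j\ne k}\gamma_{kl}\gamma_{kj}(t_{klj}^2+t_{kkk}^2)\Big)^{1/2}.$$
These sums do not depend on $C'$. By (13) and Markov's inequality, $\|L\Delta K\|\prec d\sqrt\Gamma$ simultaneously for all such $C'$.

The eigenvalue vector of $S$ lies in the kernel of $W+\Delta$. Thus (11) gives $\angle(S,A)\prec N^{-\varepsilon/2}$, and $(S,C')$ is not a rival.

*Step 4: proof of b).* Now let $E=V^T(\hat C-C)V$. It is independent of $V$, and its law is invariant under conjugation by diagonal sign matrices. By Bernstein's inequality, whp $\max|E_{kl}|\le d:=P^{-1/2}\log N$. Put
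$$s=\max_k\sum_{l\ne k}\sqrt{\gamma_{kl}}\le2\sqrt\Gamma(1+\log N),$$
so that $ds\le1/10$ for large $N$.

Fix $k$ and consider the vectors with $x_k=1$ and $|x_l|\le4d\sqrt{\gamma_{kl}}$ for $l\ne k$. They have $\ell_1$ norm at most 2, so the map
$$x_l\mapsto\frac{(Ex)_l}{p_k-p_l+(Ex)_k}\qquad(l\ne k)$$
preserves this set. A fixed point is an eigenvector of $\operatorname{diag}(p)+E$, with eigenvalue within $2d$ of $p_k$. Hence $\hat V=VR$, where $R_{kk}>0$ and $|R|\le I+B$ entrywise. Here $B$ has zero diagonal and $B_{lk}=4d\sqrt{\gamma_{kl}}$. Thus $\|B\|\le4ds<1$ and $\|B\|_F=O(d\sqrt\Gamma)$.

By (13), the terms of (12) with $l=j$ contribute $\prec\|B\|_F^2$ to $\|L\Delta K\|$. Let $\Delta'$ collect the other terms. Conjugating $E$ by independent signs $\epsilon_l$ multiplies the term $(k,l,j)$ by $\epsilon_l\epsilon_j$. These products are orthogonal for different unordered pairs $\{l,j\}$. Therefore
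$$\mathbb E_{\rm signs}\|L\Delta'K\|_F^2\le4\sum_{l<j}\Big(\sum_k(I+B)_{lk}(I+B)_{jk}\,t_{klj}\Big)^2.$$
By Minkowski's inequality and (13), the permutation mean of the right side is $\prec\|2B+B^2\|_F^2=O(d^2\Gamma)$.

It follows that $\|L\Delta K\|\prec\sqrt{\Gamma/P}$, and the same bound holds for $\|R-I\|_F$. Apply (11). Deleting the diagonal can only reduce the distance to $\pm A$, which proves b). ∎

**Corollary 1.** For the generic graph, and every $\varepsilon>0$ and $\varphi\in(0,\pi/2)$, whp
$$N^{a-\varepsilon}\le P^*\le N^{a+\varepsilon},$$
where

- $a=3$ for evenly spaced values spanning $[1,\kappa]$, in random order;
- $a=4$ for i.i.d. values with a fixed bounded density on $[1,\kappa]$.

In both cases, $P\ge N^{a+\varepsilon}$ signals give $\angle(\hat S,A)\to0$ in probability.

*Proof.* Evenly spaced values have $\Gamma=O(N^3)$. For i.i.d. values, whp all gaps exceed $N^{-3}$, and $\mathbb E\min\{|p_1-p_2|^{-1},N^3\}=O(\log N)$. Hence $\sqrt\Gamma\le\sum_{k<l}|p_k-p_l|^{-1}\prec N^2$. Combine Theorem 3 with Theorem 2 and Proposition 2, respectively. ∎

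**Remark 2 (Where the signals are spent).** For evenly spaced values, $s=O(N\log N)$. The fixed-point argument in Step 4 then gives $\|\hat V-V\|\prec N/\sqrt P$ as soon as $P\ge N^{2+\varepsilon}$. At that size every template is accurate, and the graph could be recovered if the eigenvalue of each template were supplied. The remaining factor $N^{1+o(1)}$ is the cost of deducing the eigenvalues from the zero diagonal.

## VI. Conclusions

For generic templates, the linear system that identifies a signed graph has least nonzero singular value $N^{-3/2+o(1)}$. With a randomly ordered power spectrum of bounded dynamic range, this forces $N^{3-o(1)}$ Gaussian signals in the local minimax sense. The exponent is exactly 3 for evenly spaced values and exactly 4 for i.i.d. values with a bounded density, and the two-step method attains both. We have not proved the cubic bound for graphs with independent edge weights, and we have not treated the normalized Laplacian.
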